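\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hP}{\hat P}
\newcommand{\hpi}{\hat\pi^*}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of Horizon-Free Bounds\\ for Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantees of \citet{ren} for offline reinforcement learning in episodic time-homogeneous Markov Decision Processes (MDP) with total reward at most $1$. Consider $S$ states, $A$ actions, and $K$ episodes of data in which every state-action pair has frequency at least $d_m$. Let $L=\log(4SA/\delta)$. When $Kd_m\ge 16L$, each of the following holds with probability at least $1-\delta$:
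\begin{itemize}
\item The plug-in estimate of the value of a fixed policy has error at most $4\sqrt{L/(Kd_m)}$.
\item Every empirically optimal policy loses at most $64\sqrt{L/(Kd_m)}+16SL/(Kd_m)$.
\end{itemize}
These are the original bounds, with explicit constants and with the logarithmic dependence on the horizon removed. The same argument recovers both original bounds for linear MDP with anchor points. No variance appears in the proof. We apply Markov's inequality to a product of mean one, and then run a backward induction on a logarithm of the value function.
\end{abstract}

\section{Introduction}

In offline reinforcement learning, a learner receives a fixed set of transitions. It must either estimate the value of a given policy (offline policy evaluation, OPE) or find a good policy (offline policy optimization, OPO). The most direct method for both tasks is to treat the empirical MDP as if it were the true one. Each estimated transition is then reused at all $H$ steps of an episode, so one may expect the error to grow with $H$.

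\citet{ren} proved that it essentially does not. If the total reward is at most $1$ and $K=\widetilde\Omega(1/d_m)$, the errors in the two tasks are at most
\begin{equation}\label{eq:original}
\sqrt{\frac{\iota}{Kd_m}}\qquad\text{and}\qquad \sqrt{\frac{\iota}{Kd_m}}+\frac{S\iota}{Kd_m},
\end{equation}
where $\iota$ is polylogarithmic in the problem parameters, including $H$. For linear MDP with $d$ anchor points, $d$ replaces $S$. Their proof reduces the error to a total variance, using a value difference lemma, Bernstein's inequality and the Cauchy--Schwarz inequality. It bounds the total variance of $V$ by that of $V^2$, then of $V^4$, and so on. It solves three such recursions, and then a system of inequalities that have the error on both sides. Later work shortened arguments of this type, but still introduces a variance and then works to control it. So we ask:
\begin{center}
\emph{Does a proof of horizon-free bounds need variances at all?}
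\end{center}
It does not. We prove all four upper bounds of \citet{ren}, for their algorithms and under their assumptions.
\begin{itemize}
\item For OPE (Theorem~\ref{thm:ope}), one backward induction handles the reward error, the transition error and both signs of the deviation.
\item For OPO (Theorem~\ref{thm:opo}), we add a Chernoff bound and one telescoping sum. In both tabular results, $\iota$ becomes a constant multiple of $\log(4SA/\delta)$.
\item For linear MDP with anchor points (Theorems~\ref{thm:linope} and~\ref{thm:linopo}), the same proofs apply, with the help of Jensen's inequality and a grid in $d$ dimensions.
\end{itemize}
Their minimax lower bounds are separate results, which we neither use nor reprove.

\paragraph{Technique Overview.}
From $N$ samples, the estimate $\hP V$ of $PV$ has an error of order $1/\sqrt N$, which is too large to add up over $H$ steps. A logarithm changes this. The variable $(1+\eta V(s'))/(1+\eta PV)$ has mean one, and so does its product over the samples. Markov's inequality therefore gives, with probability at least $1-\delta$,
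\[
\hP\log(1+\eta V)\le \log(1+\eta PV)+\frac{\log(1/\delta)}{N}.
\]
The same function appears on both sides, so these inequalities can be chained through the Bellman equation. Since $N=HKd_m$, the $H$ error terms add up to about $1/(Kd_m)$. We remove the logarithm only once, at the initial state, at a cost of order $\eta^2$. Dividing by $|\eta|\approx 1/\sqrt{Kd_m}$ gives the evaluation bound.

For optimization, the same inequality applied to $V^*$ produces a nonnegative function $W$ that starts small. Under the empirical transitions, its mean falls at each step by at least the true gap of the chosen action. Then $1-e^{-W}$ falls by a constant fraction of that gap under the true transitions, up to an error of about $S/N$. The expected sum of the gaps is exactly the sub-optimality of the policy.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier proofs and the ideas we borrow, and Section~\ref{sec:setup} fixes the model. Sections~\ref{sec:ope} and~\ref{sec:opo} contain the tabular results with their complete proofs. Section~\ref{sec:linear} states the linear results, which are proved in Appendix~\ref{app:linear}. Section~\ref{sec:conclusion} concludes.

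\section{Related Work}\label{sec:related}

Table~\ref{tab:compare} lists the analyses nearest to ours. Only the first of the earlier ones proves \eqref{eq:original}. The others supply the simplest tools we know for shortening it.

\begin{table}[h]
\centering
\caption{How horizon-free analyses control the accumulated error.}\label{tab:compare}
\small
\begin{tabular}{l|l|l|l}
\toprule
Analysis & Setting & Concentration & Treatment of the variance\\
\midrule
\citet{ren} & Offline, plug-in & Bernstein & Recursion on $V,V^2,V^4,\dots$\\
\citet{chen21} & Online, shortest path & Freedman & Self-bounding inequality\\
\citet{wang25} & Offline, pessimistic & Likelihood bound & Variance conversion lemma\\
\citet{lee} & Online & Freedman & Quadratic term in the induction\\
This work & Offline, plug-in & Markov & Not needed\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Offline Policy Evaluation.}
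Sharp analyses of plug-in estimators usually follow the total variance method of \citet{azar13}. Higher-order expansions appear in \citet{li20} and \citet{zurek24} for infinite-horizon problems. The recursion of \citet{ren} is an offline counterpart of the one in \citet{zhang21}.

\paragraph{Offline Policy Optimization.}
\citet{cui} and \citet{yin} study planning in the empirical time-homogeneous MDP. The former bound has an extra factor in its leading term, and the latter has a higher-order term polynomial in $H$. \citet{wang25} give a simple horizon-free analysis of pessimistic maximum likelihood planning. Their leading term contains the logarithm of the size of the model class, so it does not yield \eqref{eq:original}. For discounted MDP, \citet{zurek26} remove the logarithmic factors in the effective horizon.

\paragraph{Horizon-Free Reinforcement Learning.}
The question of \citet{jiang} was answered up to logarithms by \citet{wang20} and \citet{zhang21}. Bounds with no dependence on $H$ were obtained by other methods in \citet{li21}, \citet{zhang22}, \citet{li23} and \citet{zhou26}.

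Two known devices avoid the recursion on moments. One is the inequality $\mathrm{Var}(X^2)\le4\,\mathrm{Var}(X)$ for $|X|\le 1$ \citep{chen21}, which closes the recursion after one round. The other is the quasi-optimism argument of \citet{lee}, which is the closest earlier work to our proof. They use Freedman's inequality in a form linear in the variance, and cancel the variance by adding a quadratic function of $V^*$ to the induction hypothesis. A related explicit correction appears in \citet{chen26}. Both devices still need a Bernstein-type inequality and a lemma on the variance of value functions. The idea of inducting on a curved function of the value is thus not ours. What we add is that, for the logarithm, the induction step \emph{is} Markov's inequality, so both of those ingredients can be dropped, along with the separate bound for the rewards.

\paragraph{Borrowed Tools.}
Lemma~\ref{lem:one} is the classical likelihood ratio martingale. With a test function $\log(1+\eta y)$, it is the capital process used to estimate bounded means by betting \citep{waudby}. Lemma~\ref{lem:uniform} is a standard bound on the relative entropy of an empirical distribution, written in its Donsker--Varadhan dual form. Exponentials of value functions are familiar from risk-sensitive control \citep{howard}, and writing the sub-optimality as a sum of gaps is the performance difference identity \citep{kakade}. As in \citet{azar17} and \citet{ren}, we pay the factor $S$ only on a difference of value functions.

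\section{Problem Setup}\label{sec:setup}

\paragraph{Notation.}
We write $[H]=\{1,\dots,H\}$, and $Pg$ for the mean of a function $g$ under a distribution $P$. A state-action pair is abbreviated as $x=(s,a)$. Logarithms are natural, and $\delta\in(0,1)$.

\subsection{Markov Decision Process}

The MDP has finite state and action spaces $\cS,\cA$ of sizes $S,A$, an initial distribution $\mu$ and a horizon $H$. At any step, the pair $x$ produces a reward $\rho$ and a next state $s'$ with joint law $P_x$. The mean reward is $r(x)$. A policy is a sequence $\pi=(\pi_h)_{h\in[H]}$ of maps from states to distributions over actions. Its value functions satisfy $V^\pi_{H+1}=0$ and
\begin{equation}\label{eq:bellman}
Q_h^\pi(x)=r(x)+P_xV_{h+1}^\pi,\qquad V_h^\pi(s)=\E_{a\sim\pi_h(\cdot|s)}Q_h^\pi(s,a),\qquad v^\pi=\mu V_1^\pi .
\end{equation}
Let $\pi^*$ be an optimal policy given by dynamic programming, with values $Q^*,V^*,v^*$.

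\subsection{Offline Reinforcement Learning}

The data are $n=KH$ tuples $(x_i,\rho_i,s_i')$. Given $x_i$ and all earlier tuples, $(\rho_i,s_i')$ has law $P_{x_i}$. This includes episodes collected by unknown or adaptive behavior policies, as well as samples from a generative model. Let $n(x)$ be the number of indices with $x_i=x$.

\section{Offline Policy Evaluation}\label{sec:ope}

\subsection{The Plug-in Estimator}

Let $\hP_x$ be the empirical law of the outcomes $(\rho_i,s_i')$ with $x_i=x$, and let $\hat r(x)$ be its mean reward. Using $\hP,\hat r$ in \eqref{eq:bellman} defines $\hat Q^\pi_h$, $\hat V^\pi_h$ and the plug-in estimator $\hat v^\pi$.

\subsection{Theoretical Guarantee}

The two assumptions are those of \citet{ren}.

\begin{assumption}[Bounded Total Reward]\label{as:reward}
Rewards lie in $[0,1]$. Under every policy, the rewards of an episode started from $\mu$ sum to at most $1$ almost surely.
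\end{assumption}

\begin{assumption}[Data Coverage]\label{as:cover}
Every pair $x$ satisfies $n(x)\ge N:=nd_m$.
\end{assumption}

Here $d_m>0$ is a fixed number. If the counts are random, all failure probabilities below refer to the event that coverage holds and the conclusion fails. We set
\[
L=\log\frac{4SA}{\delta},\qquad \eps=\sqrt{\frac{HL}{N}}=\sqrt{\frac{L}{Kd_m}} .
\]

\begin{theorem}\label{thm:ope}
Let Assumptions~\ref{as:reward} and~\ref{as:cover} hold, and let $Kd_m\ge16L$. For each fixed policy $\pi$, with probability at least $1-\delta$,
\[
|v^\pi-\hat v^\pi|\le 4\sqrt{\frac{L}{Kd_m}} .
\]
\end{theorem}

\paragraph{Remark (reachable states).}
Let $\cS_h$ be the set of states that some policy reaches at step $h$ with positive probability. On $\cS_h$ we have $0\le Q_h^\pi,V_h^\pi\le1$: reach the state, take any action, continue with $\pi$, and apply Assumption~\ref{as:reward}. From $\cS_h$, the true transitions lead into $\cS_{h+1}$, and almost surely so do the empirical ones. \emph{All Bellman equations and inequalities at step $h$ below are for $s\in\cS_h$.} We reset the true values $V_h^\pi$ to zero outside $\cS_h$. This preserves \eqref{eq:bellman} on $\cS_h$ and gives $V_h^\pi\in[0,1]$ everywhere.

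\subsection{Proof}

For a bounded function $g$ of $(\rho,s')$, define
\[
D_x(g)=\hP_xg-\log P_xe^{g}.
\]
Adding a constant to $g$ does not change $D_x(g)$. All the concentration in this paper comes from the following identity, in which the exponent is read as $0$ when $n(x)=0$.

\begin{lemma}\label{lem:one}
For fixed $x$ and $g$, we have $\E\, e^{n(x)D_x(g)}=1$. In particular, for $u>0$, the bound $D_x(g)\le u$ fails with probability at most $e^{-Nu}$.
\end{lemma}

\begin{proof}
We have $e^{n(x)D_x(g)}=\prod_{i=1}^n\big(e^{g(\rho_i,s_i')}/P_xe^g\big)^{\mathbf 1\{x_i=x\}}$, and each factor has mean one given $x_i$ and the earlier tuples. The second claim is Markov's inequality.
\end{proof}

For $|\eta|\le1/4$, consider the concave function
\[
\varphi(y)=(1+2\eta)\log(1+\eta y),\qquad y\in[0,2].
\]
It satisfies $\varphi(0)=0$ and $\varphi'(y)-\eta=\eta^2(2-y)/(1+\eta y)\ge0$. So, for either sign of $\eta$, and for $y,z\ge0$ with $y+z\le2$,
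\begin{equation}\label{eq:phi}
\eta z+\varphi(y)\le\varphi(y+z),\qquad\qquad \varphi(y)\le\eta y+2\eta^2y,
\end{equation}
where the second inequality is $\log(1+t)\le t$.

\begin{lemma}[Logarithmic Bellman Inequality]\label{lem:bellman}
Fix $\pi$ and $|\eta|\le1/4$. With probability at least $1-\delta/3$, there are numbers $b_1,\dots,b_H\ge0$ with $\sum_hb_h\le2\eps^2$ such that, for all $h\in[H]$ and $x\in\cS_h\times\cA$,
\begin{equation}\label{eq:key}
\eta\,\hat r(x)+\hP_x\varphi(V_{h+1}^\pi)\le\varphi(Q_h^\pi(x))+b_h .
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
g_h(\rho,s')=\log\big(1+\eta(\rho+V^\pi_{h+1}(s'))\big),\qquad Z_h=\sum_x e^{n(x)D_x(g_h)},\qquad b_h=\frac2N\log(1+Z_h).
\]
Since $n(x)\ge N$, we have $D_x(g_h)\le b_h/2$. By \eqref{eq:bellman}, $P_xe^{g_h}=1+\eta Q_h^\pi(x)$. Hence \eqref{eq:phi} gives
\[
\eta\,\hat r(x)+\hP_x\varphi(V^\pi_{h+1})\le\hP_x\varphi(\rho+V^\pi_{h+1})=\varphi(Q_h^\pi(x))+(1+2\eta)D_x(g_h)\le\varphi(Q_h^\pi(x))+b_h .
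\]
By Lemma~\ref{lem:one}, $\E Z_h=SA$. So $\frac1H\sum_hZ_h\le3SA/\delta$ with probability at least $1-\delta/3$. On this event, concavity of the logarithm gives $\sum_hb_h\le\frac{2H}N\log(1+3SA/\delta)\le2\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ope}]
As $\eps\le1/4$, we may apply Lemma~\ref{lem:bellman} with $\eta=\eps$ and with $\eta=-\eps$. For each sign, we claim that
\[
\eta\hat V_h^\pi\le\varphi(V_h^\pi)+\sum_{t\ge h}b_t .
\]
Both sides vanish at $h=H+1$. If the claim holds at $h+1$, then \eqref{eq:key} gives $\eta\hat Q_h^\pi\le\varphi(Q_h^\pi)+\sum_{t\ge h}b_t$. Averaging over $a\sim\pi_h(\cdot|s)$ and using the concavity of $\varphi$ proves it at $h$. Now take $h=1$, apply \eqref{eq:phi} and average over $\mu$. This gives $\pm\eps(\hat v^\pi-v^\pi)\le2\eps^2+2\eps^2$.
\end{proof}

\section{Offline Policy Optimization}\label{sec:opo}

\subsection{Model-Based Planning}

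The learner returns any policy $\hpi\in\arg\max_\pi\hat v^\pi$. It may be randomized, and ties may be broken in a way that depends on the data.

\subsection{Theoretical Guarantee}

\begin{theorem}\label{thm:opo}
Let Assumptions~\ref{as:reward} and~\ref{as:cover} hold, and let $Kd_m\ge16L$. With probability at least $1-\delta$, every such $\hpi$ satisfies
\[
0\le v^*-v^{\hpi}\le64\sqrt{\frac{L}{Kd_m}}+\frac{16SL}{Kd_m}.
\]
\end{theorem}

\paragraph{Remark.}
Our proofs use Assumption~\ref{as:reward} only through $\rho\in[0,1]$ and $V_h^*\le1$ on $\cS_h$. Thus a bound on expected returns suffices. Conditions of this kind were studied by \citet{li23} and \citet{lee}.

\subsection{Proof}

Since $\hpi$ depends on the data, we need a version of Lemma~\ref{lem:one} that holds for all functions of the next state at once.

\begin{lemma}\label{lem:uniform}
With probability at least $1-\delta/3$, we have $D_x(g)\le2SL/N$ for all $x$ and all $g:\cS\to\mathbb R$.
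\end{lemma}

\begin{proof}
Fix $x$ and $s'$, and let $p_{s'},\hat p_{s'}$ be the true and empirical probabilities of moving from $x$ to $s'$. For real $\theta$, the inequality $\log(1+t)\le t$ gives $\theta\hat p_{s'}-(e^\theta-1)p_{s'}\le D_x(\theta\mathbf 1_{s'})$. By Lemma~\ref{lem:one}, the event
\[
\theta\hat p_{s'}-(e^\theta-1)p_{s'}>2L/N
\]
has probability at most $e^{-2L}$. For $\theta>0$, each such event says that $\hat p_{s'}$ exceeds a fixed threshold. These events are nested, so their union also has probability at most $e^{-2L}$. The same holds for $\theta<0$. Hence, except with probability $2S^2Ae^{-2L}\le\delta/3$, none of these events occurs for any $x,s',\theta$. Given $x$ and $g$, shift $g$ so that $P_xe^g=1$. Then
\[
D_x(g)=\sum_{s'}\Big[g(s')\hat p_{s'}-(e^{g(s')}-1)p_{s'}\Big]\le\frac{2SL}N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opo}]
We work on the event of Lemma~\ref{lem:uniform} and the events of Lemma~\ref{lem:bellman} for $\pi^*$ and $\eta=\pm\eps$. By the proof of Theorem~\ref{thm:ope}, $\hat v^{\hpi}\ge\hat v^{\pi^*}\ge v^*-4\eps$. Below, $\varphi$ and $b_h$ are those for $\eta=\eps$. Let $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)\ge0$ be the gap of an action, and let $\E_a$ denote the average over $a\sim\hpi_h(\cdot|s)$.

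\emph{Step 1: the empirical transitions.} Define
\[
U_h=\frac1\eps\Big(\varphi(V_h^*)+\sum_{t\ge h}b_t\Big),\qquad W_h=U_h-\hat V_h^{\hpi}.
\]
By \eqref{eq:phi}, $\eps\Delta_h+\varphi(Q_h^*)\le\varphi(V_h^*)$. So \eqref{eq:key} gives $\Delta_h(s,a)+\hat r(s,a)+\hP_{s,a}U_{h+1}\le U_h(s)$ for every action. Averaging and subtracting the empirical Bellman equation of $\hpi$, we get
\begin{equation}\label{eq:drift}
\E_a\hP_{s,a}W_{h+1}\le W_h(s)-\E_a\Delta_h(s,a).
\end{equation}
Since $W_{H+1}=0$, this implies $W_h\ge0$ by backward induction. Also $U_h\le V_h^*+4\eps$ by \eqref{eq:phi}. Hence $W_h\le2$, and $\mu W_1\le v^*+4\eps-\hat v^{\hpi}\le8\eps$.

\emph{Step 2: the true transitions.} Lemma~\ref{lem:uniform} gives
\begin{equation}\label{eq:kappa}
D_x(-W_{h+1})\le\kappa\qquad\text{for all }h\text{ and }x,
\end{equation}
with $\kappa=2SL/N$. Let $\psi(y)=1-e^{-y}$. This function is increasing and concave, with slope at most $1$ on $[0,\infty)$ and at least $1/8$ on $[0,2]$. Exponentiating \eqref{eq:kappa} gives
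\[
P_x\psi(W_{h+1})\le\psi(\hP_xW_{h+1}+\kappa)\le\psi(\hP_xW_{h+1})+\kappa .
\]
By concavity and \eqref{eq:drift},
\[
\E_aP_{s,a}\psi(W_{h+1})\le\psi\big(W_h(s)-\E_a\Delta_h(s,a)\big)+\kappa\le\psi(W_h(s))-\tfrac18\E_a\Delta_h(s,a)+\kappa .
\]
Hold the data fixed, take expectations along a new episode $(s_h,a_h)_h$ of $\hpi$ in the true MDP, and sum over $h$. The terms in $\psi$ telescope, leaving
\[
\tfrac18\sum_h\E\,\Delta_h(s_h,a_h)\le\mu\psi(W_1)+H\kappa\le8\eps+H\kappa .
\]
Finally, $\E\,\Delta_h(s_h,a_h)=\E[V_h^*(s_h)-r(s_h,a_h)-V_{h+1}^*(s_{h+1})]$, so the sum on the left equals $v^*-v^{\hpi}$. Thus
\begin{equation}\label{eq:final}
v^*-v^{\hpi}\le64\eps+8H\kappa,
\end{equation}
and $8H\kappa=16SL/(Kd_m)$.
\end{proof}

\section{Extensions to Linear MDP with Anchor Points}\label{sec:linear}

\begin{definition}[\citealp{yang,cui}]
An MDP is linear with anchor points $x_1,\dots,x_d$ if $r(x)$ and the law of the next state are linear functions of a known feature $\phi(x)\in\mathbb R^d$, and every feature can be written as $\phi(x)=\sum_k\lambda_k^x\phi(x_k)$ with $\lambda_k^x\ge0$ and $\sum_k\lambda_k^x=1$.
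\end{definition}

\begin{assumption}[Anchor Point Data]\label{as:anchor}
All $n$ samples are taken at anchor points, and each anchor point has at least $N=nd_m$ of them.
\end{assumption}

Let $\hP_k$ be the empirical law of $(\rho,s')$ at the $k$-th anchor point. The empirical MDP uses $\hP_x=\sum_k\lambda_k^x\hP_k$, with mean reward $\hat r(x)$. In this section and in Appendix~\ref{app:linear},
\[
L=\log(4d/\delta),\qquad L'=\log(4dH/\delta),\qquad \eps=\sqrt{HL/N}.
\]

\begin{theorem}\label{thm:linope}
Let Assumptions~\ref{as:reward} and~\ref{as:anchor} hold, and let $nd_m\ge16HL$. For each fixed policy $\pi$, with probability at least $1-\delta$,
\[
|v^\pi-\hat v^\pi|\le4\sqrt{\frac{HL}{nd_m}} .
\]
\end{theorem}

\begin{theorem}\label{thm:linopo}
Under the same conditions, let $\hpi$ be computed by dynamic programming in the empirical MDP, with arbitrary tie-breaking. With probability at least $1-\delta$,
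\[
0\le v^*-v^{\hpi}\le88\sqrt{\frac{HL}{nd_m}}+\frac{24\min\{S,d\}\,HL'}{nd_m}.
\]
\end{theorem}

\paragraph{Remark.}
The argument of \citet{ren} calls for a net for the \emph{true} value function of $\hpi$, which can change discontinuously with the empirical model. In our proof, $W_h$ depends on the data only through an additive constant and the \emph{empirical} optimal value function. The latter is a Lipschitz function of $d$ parameters however ties are broken, so a plain grid suffices.

\section{Conclusion}\label{sec:conclusion}

The upper bounds of \citet{ren} follow from one product of mean one and the concavity of $\log(1+\eta y)$ and $1-e^{-y}$. The proof needs no Bernstein inequality, total variance or recursion on moments, and its tabular bounds do not involve $H$ at all. It does not settle their question of whether the factor $S$ in the higher-order term can be removed. That factor enters only through \eqref{eq:kappa}, so any better bound there would pass directly into \eqref{eq:final}.

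\appendix
\section{Proof for Linear MDP with Anchor Points}\label{app:linear}

\subsection{Proof for Offline Policy Evaluation}

Let $P_k$ be the true law of $(\rho,s')$ at the $k$-th anchor point, and let $D_k(g)=\hP_kg-\log P_ke^g$. Lemma~\ref{lem:one} applies to each $D_k$.

In this appendix, $P_x$ denotes the mixture $\sum_k\lambda_k^xP_k$. By linearity, it has the correct mean reward and the correct law of the next state, so \eqref{eq:bellman} still holds. Its rewards lie in $[0,1]$. Almost surely, every next state that is possible under $\hP_x$ is possible under $P_x$, so the convention on reachable states also remains valid. Concavity of the logarithm gives, for every $g$,
\begin{equation}\label{eq:mix}
D_x(g)\le\sum_k\lambda_k^xD_k(g)\le\max_kD_k(g).
\end{equation}
In the proof of Lemma~\ref{lem:bellman}, define $Z_h$ as the sum over the $d$ anchor points. Then $\E Z_h=d$, and \eqref{eq:mix} gives $D_x(g_h)\le b_h/2$ for all $x$. So the lemma holds with the present $L$ and $\eps$, and the proof of Theorem~\ref{thm:ope} proves Theorem~\ref{thm:linope}. \qed

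\subsection{Proof for Offline Policy Optimization}

The derivation of \eqref{eq:final} uses only Lemma~\ref{lem:bellman} and the bound \eqref{eq:kappa} for some $\kappa\ge0$. By \eqref{eq:mix}, it is enough to establish \eqref{eq:kappa} at the anchor points, with probability at least $1-\delta/3$.

If $S\le d$, apply the proof of Lemma~\ref{lem:uniform} at the anchor points. It fails with probability at most $2Sde^{-2L}\le\delta/3$, and it gives $\kappa=2SL/N$. Then \eqref{eq:final} implies the theorem.

Now let $S>d$. For $h\in[H]$ and $w\in[0,H]^d$, define the nonrandom function
\[
g_{h,w}(s)=\max_a\sum_k\lambda_k^{s,a}w_k-\frac1\eps\varphi(V_{h+1}^*(s)).
\]
Since $\hpi$ is greedy at every state, $-W_{h+1}$ equals $g_{h,w}$ up to an additive constant. Here $w_k=\hP_k(\rho+\hat V^{\hpi}_{h+2})\in[0,H]$ if $h<H$, and $w=0$ if $h=H$. Round each coordinate of $w$ down to a multiple of $\eps/H$. This changes $g_{h,w}$ by at most $\eps/H$ at each state, and so changes $D_k(g_{h,w})$ by at most $2\eps/H$. The number $G$ of grid points satisfies
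\[
\log G\le d\log\frac{2H^2}{\eps}=d\log(2dH^2)+d\log\frac1{d\eps}\le2dL'+\frac1\eps .
\]
Apply Lemma~\ref{lem:one} with $u=(L'+\log G)/N$ to every anchor point, step and grid point. The total failure probability is at most $dHe^{-L'}=\delta/4$. Outside this event, \eqref{eq:kappa} holds with $\kappa=u+2\eps/H$. Since $H/(N\eps)=\eps/L\le\eps$, we have
\[
H\kappa\le3\eps+\frac{3dHL'}{N}.
\]
Substituting this into \eqref{eq:final} proves Theorem~\ref{thm:linopo}. \qed

\end{document}
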